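# The Maximum Number of Dominant Sets of Size Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dominant sets extend strictly maximal cliques to edge-weighted graphs. We determine how many clusters of size three this extension allows. A graph on $n$ vertices has at most $(n^3-n)/24$ dominant sets of size three if $n$ is odd, and at most $(n^3-4n)/24$ if $n$ is even. For every $n\ge3$, an explicit graph attains the bound with clusters that all have globally maximal cohesiveness. For odd $n$, the extremal family of clusters is unique up to relabeling. The same sharp bound holds for the strict local solutions with three nonzero components of any standard quadratic program whose matrix has constant diagonal, and for the minimal zeros with three nonzero components of any copositive matrix.

**Index Terms**—Clustering, dominant sets, quadratic optimization, extremal graph theory, copositive matrices.

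## 1 Introduction

Pavan and Pelillo [14] proposed to model a cluster in a similarity graph by a *dominant set*. They showed that dominant sets are the supports of the nondegenerate strict local maximizers of a quadratic form over the simplex, which extends the Motzkin-Straus program [12] to weighted graphs. Their algorithm finds one such set, removes it, and repeats. Since dominant sets may overlap, it is natural to ask how many candidates compete at each step.

For two-vertex clusters, the answer is immediate. A dominant pair is the unique heaviest edge at both of its ends, so there are at most $\lfloor n/2\rfloor$ of them. Size three is the first nontrivial case. In an unweighted graph, a dominant triple is a triangle that shares no edge with another triangle. Counting these is the Ruzsa-Szemerédi problem [15], whose answer is $o(n^2)$ but at least $n^{2-o(1)}$.

We show that with weights the maximum is cubic, and we determine it exactly. Put

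$$
\tau(n)=\begin{cases}(n^3-n)/24, & n \text{ odd},\\ (n^3-4n)/24, & n\text{ even}.\end{cases}\tag{1}
$$

*The maximum number of dominant triples in an $n$-vertex similarity graph is $\tau(n)$.* Thus, asymptotically, a quarter of all triples can be clusters at once, and no more.

The closest earlier work concerns patterns of evolutionarily stable strategies and of local maxima of quadratic forms [16], [5], [4], [3], [2]. It includes the exact bound $\lfloor n^2/4\rfloor$ for supports of size two in unrestricted matrices, and lower bounds for larger supports. In particular, it contains examples with $14=\tau(7)$ and $30=\tau(9)$ solutions in orders seven and nine.

For upper bounds, the triangle exclusion rule of Vickers and Cannings [16] says that four indices carry at most two supports of size three. Together with a flag-algebra bound of Baber and Talbot [1], this gives $(0.2871+o(1))\binom n3$, the best previous estimate known to us. The exclusion rule alone cannot give a constant below $2/7$, because of a construction of Frankl and Füredi [7]. We reach $1/4$, and the exact value for every $n$, through an additional inequality between the weights of overlapping clusters.

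Our examples use the cosine parametrization of copositive matrices employed by Hildebrand [8], [9]. For $n=5$, the copositive matrix we use belongs to the family in [8]. The underlying triple system is classical: it is one of those in [7], and $\tau(n)$ is also the largest number of cyclic triples in a tournament [10].

## 2 Geometric Description of a Three-Vertex Cluster

Let $V=\{1,\dots,n\}$, and let $A=(a_{ij})$ be a real symmetric matrix with zero diagonal. A *similarity graph* is the case $A\ge0$. Negative entries are allowed in the lemmas of this section and in Theorems 1 and 2. Consider the program

$$
\text{maximize } f(\mathbf x)=\mathbf x^{\mathrm T}A\mathbf x\quad\text{subject to}\quad \mathbf x\in\Delta=\Big\{\mathbf x\ge\mathbf 0:\sum_i x_i=1\Big\}.\tag{2}
$$

The value $f(\mathbf x)$ is the *cohesiveness* of $\mathbf x$. We write $\sigma(\mathbf x)$ for the support of $\mathbf x$, $A_S$ for the principal submatrix on $S$, and $J$ for the all-ones matrix. Every local solution satisfies the Karush-Kuhn-Tucker conditions

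$$
(A\mathbf x)_l=f(\mathbf x)\ \ \text{for } l\in\sigma(\mathbf x),\qquad (A\mathbf x)_l\le f(\mathbf x)\ \ \text{for } l\notin\sigma(\mathbf x).\tag{3}
$$

We use dominant sets only through the following characterization [14, Lemma 2 and Theorem 1]: *a set in a similarity graph is dominant if and only if it is the support of a strict local solution of (2) at which all the inequalities in (3) are strict.*

Our upper bound applies to a larger class of triples.

**Definition 1.** *A three-element set $S$ is a* stationary triangle *if its three edge weights are positive and some $\mathbf x\in\Delta$ with support $S$ satisfies (3).*

Suppose $i$ and $j$ lie in the support of a strict local solution. Moving a small mass $t$ from $j$ to $i$ changes $f$ by $-2a_{ij}t^2$, so $a_{ij}>0$. Hence every three-element support of a strict local solution is a stationary triangle. In particular, every dominant triple is one.

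**Lemma 1.** *Let $S$ be a stationary triangle with vector $\mathbf x$. There is an acute plane triangle with vertices $P_m$, $m\in S$, whose squared side lengths are the weights on $S$. If $O$ and $R$ are its circumcenter and circumradius, then $f(\mathbf x)=2R^2$ and, for every point $Z$ of the plane,*

$$
\sum_{m\in S}x_m\,|P_m-Z|^2=R^2+|Z-O|^2.\tag{4}
$$

**Proof.** Let $S=\{i,j,k\}$ and $\lambda=f(\mathbf x)>0$. Since $\det A_S=2a_{ij}a_{ik}a_{jk}>0$, the equations in (3) give

$$
x_i=\lambda\,\frac{a_{ij}+a_{ik}-a_{jk}}{2a_{ij}a_{ik}},
$$

and similarly for $x_j$ and $x_k$. Each weight is therefore smaller than the sum of the other two, so their square roots are the sides of an acute triangle.

Define $O=\sum_m x_mP_m$ and $R^2=\sum_m x_m|P_m-O|^2$. Expanding the squares proves (4). Taking $Z=P_m$ gives $\lambda=R^2+|P_m-O|^2$ for each $m\in S$. The three distances $|P_m-O|$ are thus equal, and their common value is $R$. □

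The next lemma is the main geometric step. Notice that $p$ and $i$ play the same role in its hypothesis.

**Lemma 2.** *If $\{p,i,j\}$ and $\{p,i,k\}$ are distinct stationary triangles, then*

$$
a_{jk}<\max\{a_{pj},a_{pk}\}.\tag{5}
$$

**Proof.** Suppose that $a_{jk}\ge a_{pj}$ and $a_{jk}\ge a_{pk}$. Let $\mathbf x$ be the vector of $\{p,i,j\}$. By (3), we have $(A\mathbf x)_k\le(A\mathbf x)_p$, that is,

$$
x_pa_{pk}+x_ia_{ik}+x_ja_{jk}\le x_ia_{pi}+x_ja_{pj}.
$$

Since $a_{pk}>0$, this forces $a_{ik}<a_{pi}$. By symmetry, $a_{ij}<a_{pi}$.

Draw both triangles of Lemma 1 in one plane, with $P_p=(0,0)$, $P_i=(L,0)$, $L>0$, and $P_j,P_k$ above the horizontal axis. We claim that

$$
|P_j-P_k|^2<a_{jk}.\tag{6}
$$

Let $(r_j,\varphi_j)$ and $(r_k,\varphi_k)$ be the polar coordinates of $P_j$ and $P_k$. Both angles lie in $(0,\pi/2)$. To prove (6), we may assume that $\delta=\varphi_k-\varphi_j\ge0$. The inequality $a_{ik}<a_{pi}$ says that $r_k<2L\cos\varphi_k$. Acuteness at $P_j$ says that $L\cos\varphi_j<r_j$. Therefore

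$$
r_k<2L\cos\varphi_k\le 2L\cos\varphi_j\cos\delta<2r_j\cos\delta .
$$

It follows that

$$
|P_j-P_k|^2=r_j^2+r_k(r_k-2r_j\cos\delta)<r_j^2=a_{pj}\le a_{jk},
$$

which is (6).

The two circumcenters have the form $(L/2,h_j)$ and $(L/2,h_k)$. As (6) is symmetric in $j$ and $k$, we may drop the assumption on $\delta$ and assume instead that $h_j\le h_k$. Let $\mathbf x$, $O$, and $R$ belong to $\{p,i,j\}$, and let $t>0$ be the ordinate of $P_k$. Then

$$
|P_k-O|^2-R^2=2t(h_k-h_j)\ge0.
$$

By (6) and (4),

$$
(A\mathbf x)_k>\sum_{m\in\{p,i,j\}}x_m|P_m-P_k|^2=R^2+|P_k-O|^2\ge2R^2=f(\mathbf x).
$$

This contradicts (3). □

The triangle exclusion rule of [16], in the form we need, follows at once.

**Lemma 3.** *No four vertices contain three stationary triangles.*

**Proof.** Three such triangles have a common vertex, so they can be written as $\{p,i,j\}$, $\{p,i,k\}$, and $\{p,j,k\}$. Choose the labels so that $a_{jk}$ is the largest weight on $\{i,j,k\}$. Lemma 2, with $p$ and $i$ interchanged, gives $a_{jk}<\max\{a_{ij},a_{ik}\}$, a contradiction. □

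**Lemma 4.** *Let $\{q,j,k\}$ be a stationary triangle and let $p$ be another vertex. If $a_{pk}>0$ and $a_{pj}\ge a_{jk}$, then $a_{pq}<a_{qk}$.*

**Proof.** For the vector $\mathbf x$ of the triangle, the inequality $(A\mathbf x)_p\le(A\mathbf x)_k$ reads

$$
x_qa_{pq}+x_ja_{pj}+x_ka_{pk}\le x_qa_{qk}+x_ja_{jk}.
$$

The conclusion follows because $x_q,x_j,x_k>0$. □

## 3 From Dominant Triples to Triangle-Free Graphs

Let $n\ge3$, and choose distinct vertices $p,q$ for which $a_{pq}$ is largest. Put $V'=V\setminus\{p,q\}$ and let $z$ be a new symbol. We form an unweighted graph $H$ on $V'\cup\{z\}$ by assigning an edge to each stationary triangle that meets $\{p,q\}$:

$$
\{p,i,j\}\mapsto ij,\qquad \{q,i,j\}\mapsto ij,\qquad \{p,q,i\}\mapsto zi\qquad(i,j\in V').\tag{7}
$$

**Proposition 1.** *The assignment (7) is injective, and $H$ is triangle-free.*

**Proof.** Injectivity can fail only if $\{p,i,j\}$ and $\{q,i,j\}$ are both stationary. Lemma 2 would then give $a_{pq}<\max\{a_{ip},a_{iq}\}$, contrary to the choice of $p,q$.

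A triangle $zjk$ of $H$ would come from three stationary triangles inside $\{p,q,j,k\}$, which Lemma 3 forbids.

Now let $ijk$ be a triangle of $H$ inside $V'$. Two of its edges come from the same member of $\{p,q\}$, so we may assume that $\{p,i,j\}$ and $\{p,i,k\}$ are stationary. By Lemma 3, the third edge comes from $\{q,j,k\}$. By Lemma 2, after exchanging $j$ and $k$ if necessary, $a_{jk}<a_{pj}$. Also $a_{pk}>0$, since $\{p,i,k\}$ is stationary. Lemma 4 gives $a_{pq}<a_{qk}$, again contrary to the choice of $p,q$. □

We combine this with Mantel's theorem [11] and its standard equality case: a triangle-free graph on $N$ vertices has at most $\lfloor N^2/4\rfloor$ edges, with equality only for the balanced complete bipartite graph.

**Theorem 1.** *A symmetric $n\times n$ matrix with zero diagonal has at most $\tau(n)$ stationary triangles. In particular, a similarity graph on $n$ vertices has at most $\tau(n)$ dominant triples.*

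**Proof.** We have $\tau(1)=\tau(2)=0$ and, by (1),

$$
\tau(n)=\tau(n-2)+\lfloor (n-1)^2/4\rfloor .\tag{8}
$$

A stationary triangle inside $V'$ is also stationary for $A_{V'}$. By induction, there are at most $\tau(n-2)$ of these. By Proposition 1 and Mantel's theorem, there are at most $\lfloor(n-1)^2/4\rfloor$ others. □

To describe equality, let $n$ be odd and identify $\mathbb Z_n$ with the vertices of a regular polygon. Three vertices divide the cycle into three *gaps*, whose lengths sum to $n$.

**Definition 2.** *A triple in $\mathbb Z_n$ is* central *if all its gaps are at most $(n-1)/2$ or, equivalently, if its convex hull contains the center of the polygon. We write $\mathcal C_n$ for the family of central triples.*

A noncentral triple has exactly one long gap. It is determined by the vertex between its two short gaps and by their lengths, which sum to at most $(n-1)/2$. Hence

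$$
|\mathcal C_n|=\binom n3-n\binom{(n-1)/2}{2}=\tau(n).\tag{9}
$$

**Theorem 2.** *Let $n$ be odd. If a symmetric $n\times n$ matrix with zero diagonal has $\tau(n)$ stationary triangles, then they form a copy of $\mathcal C_n$.*

**Proof.** The cases $n=1,3$ are trivial. Let $n=2m+1\ge5$ and argue by induction. Both estimates in the proof of Theorem 1 must be equalities. Thus the stationary triangles in $V'$ form a copy of $\mathcal C_{2m-1}$, and $H$ is complete bipartite with two sides of size $m$. Let $Y$ be the side not containing $z$, and let $U=V'\setminus Y$. Then $\{p,q,y\}$ is stationary exactly when $y\in Y$.

We first show that $Y$ contains no stationary triangle. Suppose $\{y,y',y''\}$ is one, labeled so that $a_{py}$ is the smallest of its three weights to $p$. Lemma 2 gives $a_{yy'}<a_{py'}$ and $a_{yy''}<a_{py''}$. Since $a_{py}>0$, these two inequalities contradict Lemma 4.

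By Carathéodory's theorem, the convex hull of $Y$ misses the center of the $(2m-1)$-gon. So $Y$ lies in an open semicircle and, having $m$ elements, consists of consecutive vertices. List $V'$ in cyclic order as

$$
u_1,\dots,u_{m-1},\,y_0,\dots,y_{m-1},
$$

where $u_s\in U$ and $y_t\in Y$. Computing gaps shows that its central triples are

$$
\{u_s,u_{s'},y_t\}\ \ (s\le t<s'),\qquad \{u_s,y_t,y_{t'}\}\ \ (t<s\le t').\tag{10}
$$

For each pair $s,t$, exactly one vertex $c(s,t)\in\{p,q\}$ forms a stationary triangle with $u_s$ and $y_t$. Lemma 3 and the second family in (10) give $c(s,t)\ne c(s,t')$ whenever $t<s\le t'$. For fixed $s$, therefore, $c(s,t)$ takes one value for $t<s$ and the other for $t\ge s$. The first family gives $c(s,s)\ne c(s+1,s)$ for $s\le m-2$, so these values do not depend on $s$. Exchanging $p$ and $q$ if necessary, the stationary triangles meeting $\{p,q\}$ are

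$$
\{p,u_s,y_t\}\ (t<s),\qquad \{q,u_s,y_t\}\ (t\ge s),\qquad \{p,q,y_t\}.\tag{11}
$$

Place $p,u_s,q,y_t$ at positions $0,s,m,m+1+t$ of $\mathbb Z_{2m+1}$, respectively. The triples with all gaps at most $m$ are precisely those in (10) and (11). □

Theorem 1 also applies to some matrices with nonzero diagonal. A symmetric matrix $M$ is *copositive* if $\mathbf x^{\mathrm T}M\mathbf x\ge0$ on $\Delta$. A *zero* is a point of $\Delta$ where equality holds. It is *minimal* if no zero has its support properly contained in that of the given one. At any zero $\mathbf x$, the first- and second-order optimality conditions give

$$
M\mathbf x\ge\mathbf 0,\qquad (M\mathbf x)_i=0\ \ (i\in\sigma(\mathbf x)),\qquad M_{\sigma(\mathbf x)}\text{ is positive semidefinite}.\tag{12}
$$

**Corollary 1.** *For symmetric matrices of order $n$, each of the following sets contains at most $\tau(n)$ points with support of size three:*

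1. *the strict local maximizers of $\mathbf x^{\mathrm T}Q\mathbf x$ over $\Delta$, when $Q$ has constant diagonal;*
2. *the strict local maximizers with a prescribed objective value $\lambda$, when $Q$ is arbitrary;*
3. *the minimal zeros of a copositive matrix $M$.*

**Proof.** At a strict local maximizer, $Q$ is negative definite on the sum-zero vectors carried by the support. Thus the support determines the maximizer. In case 1, subtracting a multiple of $J$ makes the diagonal zero and changes the objective only by a constant. Theorem 1 then applies.

In case 2, put $M=\lambda J-Q$. In both remaining cases, a point $\mathbf x$ with three-element support $S$ satisfies (12), and the kernel of $M_S$ is spanned by $\mathbf x_S$. In case 2, this follows from the first-order conditions and the definiteness just noted. In case 3, moving from $\mathbf x$ along an independent kernel vector would produce a zero with smaller support. Consequently, $S$ determines $\mathbf x$, and the proper principal submatrices of $M_S$ are positive definite.

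Discard the indices with $M_{ii}\le0$, which lie in no such $S$. Put $D=\operatorname{diag}(M_{ii}^{-1/2})$ and $A=J-DMD$. This matrix has zero diagonal and positive weights on $S$. The vector $D^{-1}\mathbf x$, normalized to lie in $\Delta$, satisfies (3) with value $1$. So $S$ is a stationary triangle of $A$. Apply Theorem 1, noting that $\tau$ is nondecreasing. □

Case 1 includes the matrices $A-\alpha I$ used for hierarchical clustering in [13], at every scale $\alpha$.

## 4 Extremal Examples

Lemma 1 suggests placing the vertices on a circle and using squared chord lengths as weights. All central triples are then stationary, but for $n>3$ none is dominant, because every inequality in (3) is an equality. We break these ties by changing the angles while preserving their sum on each central triple.

Let $n\ge3$ be odd and let $d_{ij}$ be the cyclic distance in $\mathbb Z_n$. For $i\ne j$, define

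$$
\eta=\frac{2\pi}{2n-3},\qquad \theta_{ij}=(2d_{ij}-1)\eta,\qquad a_{ij}=1-\cos\theta_{ij}.\tag{13}
$$

Since $\eta\le\theta_{ij}\le(n-2)\eta<\pi$, all weights are positive. Put $M=J-A$. Then $M_{ii}=1$, $M_{ij}=\cos\theta_{ij}$, and $f(\mathbf x)=1-\mathbf x^{\mathrm T}M\mathbf x$ on $\Delta$.

**Proposition 2.** *The matrix $M$ is copositive. It has exactly one zero supported on each central triple, and no other zeros. Every zero $\mathbf x$ satisfies $(M\mathbf x)_l>0$ for $l\notin\sigma(\mathbf x)$.*

**Proof.** The principal submatrices of order at most two are positive definite.

On a central triple $S$, the three cyclic distances sum to $n$, so the three angles sum to $(2n-3)\eta=2\pi$. Each angle is less than $\pi$. Thus $M_S$ is the Gram matrix of three plane unit vectors that surround the origin. It is positive semidefinite, and its kernel is spanned by a positive vector.

A noncentral triple $S=\{i,j,k\}$ can be labeled so that $d_{ik}=d_{ij}+d_{jk}$. Then

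$$
\theta_{ik}=\theta_{ij}+\theta_{jk}+\eta.\tag{14}
$$

This violates the triangle inequality for angles between unit vectors, so $M_S$ is not positive semidefinite. It is nevertheless copositive. Indeed, the Gram matrix of the plane unit vectors with arguments $0$, $\theta_{ij}+\eta$, and $\theta_{ik}$ agrees with $M_S$ except in positions $ij$ and $ji$, where it is smaller.

Every four vertices contain a noncentral triple. If their gaps are $g_1,g_2,g_3,g_4$ in cyclic order, then one of $g_1+g_2$ and $g_3+g_4$ exceeds $n/2$, and we delete the vertex between those two gaps.

Suppose now that $\mathbf x\ge\mathbf 0$ satisfies $\mathbf x^{\mathrm T}M\mathbf x<0$, and choose it with the smallest possible support $S$. The above shows that $|S|\ge4$. We use an argument familiar from [6]. Take a vector $\mathbf y$, supported on a noncentral triple in $S$, with $\mathbf y^{\mathrm T}M\mathbf y<0$. Choose its sign so that $\mathbf x^{\mathrm T}M\mathbf y\le0$. The form is then negative on the whole segment from $\mathbf x$ to $\mathbf y$. Since $\mathbf y$ vanishes somewhere on $S$, the segment has a first point at which a coordinate in $S$ vanishes. That point is nonnegative and has smaller support, a contradiction. Hence $M$ is copositive.

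By (12), the support of a zero contains no noncentral triple. It must therefore be a central triple, and each central triple carries exactly one zero.

Finally, let $\mathbf x$ be a zero with support $S$, and let $l\notin S$. Let $g_1,g_2,g_3,g_4$ be the gaps of $S\cup\{l\}$, with $l$ between $g_1$ and $g_2$. All four are at most $(n-1)/2$, and so is one of $g_2+g_3$ and $g_4+g_1$. Thus $S\cup\{l\}$ contains a central triple through $l$. Let $\mathbf y$ be its zero. If $(M\mathbf x)_l=0$, then $\mathbf y^{\mathrm T}M\mathbf x=0$, and $(\mathbf x+\mathbf y)/2$ is a zero with four nonzero components. This is impossible, so $(M\mathbf x)_l>0$ by (12). □

**Theorem 3.** *For every $n\ge3$, there is a similarity graph on $n$ vertices, with all edge weights positive, that has exactly $\tau(n)$ dominant triples. Each of them supports a global solution of (2). All three bounds in Corollary 1 are attained.*

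**Proof.** For odd $n$, use (13). By Proposition 2, the global solutions of (2) are the finitely many zeros of $M$, so each is a strict local solution. At such a point, $(A\mathbf x)_l=1-(M\mathbf x)_l<1=f(\mathbf x)$ outside the support. Hence all $\tau(n)$ central triples are dominant.

For even $n$, delete one vertex from the graph of order $n+1$. The central triples that avoid it remain dominant and globally optimal. By cyclic symmetry, their number is

$$
\tau(n+1)\Big(1-\frac3{n+1}\Big)=\frac{n(n+2)(n-2)}{24}=\tau(n).
$$

In both cases, Theorem 1 excludes further dominant triples. The matrices $A$ and $J-A$ attain the bounds in Corollary 1. □

A small extremal example can be checked by hand. Give weight $1$ to the sides of a pentagon and weight $3$ to its diagonals. The triple $\{0,2,3\}$ has vector $(5,3,3)/11$ and cohesiveness $18/11$, while $(A\mathbf x)_l=17/11$ at both remaining vertices. Its five rotations are dominant, and $\tau(5)=5$.

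The graphs of Theorem 3 can also be realized by Gaussian similarities, with features in $\mathbb R^{n-1}$. Multiplying all weights by $t>0$ preserves dominant sets. For small $t$, the numbers $-\log(ta_{ij})$ are positive and their ratios are close to one. They are therefore the squared edge lengths of a nearly regular simplex.

The graph (13) uses $(n-1)/2$ different weights. Our last result shows that this many are necessary.

**Proposition 3.** *In a similarity graph with at most $b$ distinct positive weights, every edge lies in at most $b$ dominant triples. Hence there are at most $bn(n-1)/6$ dominant triples. If $n\ge3$ is odd and there are $\tau(n)$ of them, then $b\ge(n-1)/2$.*

**Proof.** Suppose that $\{p,i,j\}$ and $\{p,i,k\}$ are distinct dominant triples with $a_{pj}=a_{pk}$. We may assume that $a_{ik}\ge a_{ij}$. Since $a_{jk}\ge0$, the vector $\mathbf x$ of $\{p,i,j\}$ satisfies $(A\mathbf x)_k\ge(A\mathbf x)_j=f(\mathbf x)$, contrary to dominance. So the third vertices of the dominant triples through $pi$ have different weights to $p$. This proves the first claim, and counting edges proves the second.

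For the last claim, Theorems 1 and 2 identify the dominant triples with $\mathcal C_n$. A pair at cyclic distance $(n-1)/2$ lies in $(n-1)/2$ central triples. □

## 5 Conclusions

We have determined the maximum number of three-vertex dominant sets for every $n$, and the unique extremal family for odd $n$. Passing from unweighted to weighted graphs raises this maximum from $o(n^2)$ to $(1/4+o(1))\binom n3$. Ranking clusters by cohesiveness does not reduce the worst case, since all the dominant triples in the extremal examples of Theorem 3 are globally optimal.

Two questions remain open. The first is the corresponding maximum for dominant sets of size four or more. The second is whether $\tau(n)$ still bounds the number of strict local solutions with support of size three when the diagonal is arbitrary and the solutions may have different values.
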